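# Event-Triggered Sliding Mode Control for Delta Operator Systems: The Optimal Output Feedback Band, and Order-Optimal Update Rates for Minimum Phase Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-triggered sliding mode control of a known single-input linear plant from fast samples of its output. The matched disturbance and the measurement noise have known bounds and are otherwise arbitrary. For a controllable plant that is observable from its samples, we determine the exact infimum $\Omega^*(\eta)$ of the sliding bands that deterministic causal controllers can guarantee under the noise bound $\eta$. An event-triggered law based on multi-rate state estimation guarantees every larger band. This removes the assumption of a piecewise constant disturbance from the main theorem of Kumari, Bandyopadhyay, Kim and Shim, and the law also narrows their band when that assumption holds. For a stable sliding surface, $\Omega^*$ vanishes with the sampling period and the noise exactly when the plant is minimum phase.

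For such plants, and for small sampling period, noise and band $\Omega$, we then determine the order of the least update rate when the disturbance turns out to be $\mu$-Hölder. It is $\Omega^{-1/(1+\mu)}$ when $\Omega$ exceeds $\Omega^*(2\eta)$ by a fixed factor. It is $\Omega^{-1}$, as for periodic control, when $\Omega$ lies between $\Omega^*(\eta)$ and $\Omega^*(2\eta)$ and a fixed factor away from both. The latter statement requires relative degree $r\ge2$ and noise at least of the order of the $r$th power of the sampling period.

## 1 Introduction

A digital controller sees the plant only at sampling instants and holds its input in between. The delta operator of Middleton and Goodwin [2] describes such loops by a model that stays well conditioned as the sampling period $\tau$ decreases. Sliding mode control (SMC) is a natural way to reject matched disturbances in this model, but under sampling it can only confine the sliding variable to a band [3]. Bands of order $\tau^2$ or smaller are available when derivatives of the disturbance are bounded [4,5]. Our concern is the band that can be guaranteed from an amplitude bound alone.

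When only an output is measured, multi-rate state estimation (MRSE) recovers the state from fast output samples [6]. The worst-case theory of such estimates is well developed. Linear estimates of a scalar functional are optimal [7], and Shamma and Tu [8] related set-valued estimation to optimal peak disturbance rejection. Hautus [9] identified the role of zeros in estimation with unknown inputs. More recently, Baranowski [10] treated minimax reconstruction from finitely many samples of a disturbance-free plant, and Seeber and Haimovich [11,12] found the best worst-case errors of differentiators.

Event-triggering [13] saves resources by changing the input only when a test fails. It was combined with fast output sampling and SMC in [14]. Kumari, Bandyopadhyay, Kim and Shim [1] developed this combination for delta operator systems, and their Theorem 3 is our starting point. That theorem requires exact measurements and a disturbance that is constant on each sampling interval. Its band contains the triggering threshold and an estimation error, and neither need vanish with $\tau$. Later work gives other event-triggered SMC laws [15,16], positive inter-event times under bounded noise [17], and a limitation of event-triggering for the $\ell_2$ gain [18]. We know of no earlier matching bounds on the update rate needed for a given sliding band under noisy output feedback.

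This paper makes three contributions.

- For controllable plants observable from their samples, with arbitrary bounded disturbance and noise, we identify the infimum of all guaranteed bands and approach it by an event-triggered law (Theorems 1 and 3). The gain condition is that of [1].
- For a stable sliding surface, we compute the behaviour of this infimum under fast sampling, including the positive limit caused by zeros in the closed right half-plane (Theorem 2).
- For minimum phase plants with small sampling period, noise and band, we prove matching upper and lower orders for the update rate in three regimes (Theorem 4). When the relative degree is at least two and the noise is not negligible, the order changes at the band that would be optimal for twice the noise.

Several tools are borrowed. Lemma 1 is an instance of the duality in [7], and the saturated control is of Utkin's type [19]. Transmitting affine predictions appears in the online tracking problem of Yi and Zhang [20]. A doubled noise bound also separates exact from arbitrary differentiators in [11,12], and our lower bounds use indistinguishable trajectories in a similar way.

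Section 2 sets up the problem. Section 3 determines the optimal band, and Section 4 gives the controller and its update rate. Examples and conclusions follow in Sections 5 and 6. The longer proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the maximum norm, and $\|\cdot\|_1$ the $\ell^1$ or $L^1$ norm. We put $\operatorname{sat}x=\max\{-1,\min\{x,1\}\}$. The relation $x\asymp y$ means $x=O(y)$ and $y=O(x)$. Implied constants may depend on $A,B,C,c,d_0$, and on $L,\mu,\gamma$ where these occur. They never depend on $\tau,N,\eta,\Omega$ or the initial state.

## 2 Preliminaries

This section introduces the model, recalls the result to be improved, and extends MRSE to windows of any length.

### 2.1 Delta operator systems

Consider
$$\dot\xi=A\xi+B(u+d),\qquad y_j=C\xi(j\Delta)+v_j,\quad j\ge0,\tag{1}$$
with $\xi\in\mathbb R^n$, scalar $u$ and $d$, and $y_j\in\mathbb R^p$. The input equals $u(k)$ on $[k\tau,(k+1)\tau)$, where $\tau=N\Delta$ for an integer $N\ge1$. For a discrete index $k$ we write $\xi(k)$ for $\xi(k\tau)$. The next two assumptions hold throughout.

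**Assumption 1.** The disturbance is measurable, $|d(t)|\le d_0$, and $\|v_j\|_\infty\le\eta$, where $d_0>0$ and $\eta\ge0$ are known. Such pairs $(d,v)$ are called *admissible*.

**Assumption 2.** The pair $(A,B)$ is controllable and $(e^{A\Delta},C)$ is observable.

The second condition implies observability of $(A,C)$, and follows from it for small $\Delta$.

Put $A_\tau=e^{A\tau}$, $A_\delta=(A_\tau-I)/\tau$ and $B_\delta=\tau^{-1}\int_0^\tau e^{A\theta}B\,d\theta$. With $\delta\xi(k)=(\xi(k+1)-\xi(k))/\tau$,
$$\delta\xi(k)=A_\delta\xi(k)+B_\delta u(k)+w(k),\qquad w(k)=\frac1\tau\int_0^\tau e^{A(\tau-\theta)}B\,d(k\tau+\theta)\,d\theta.\tag{2}$$

### 2.2 SMC for delta operator systems

The sliding variable is $s=c^\top\xi$, where $b:=c^\top B_\delta>0$. Put $a(k)=c^\top A_\delta\xi(k)$ and $\tilde d(k)=c^\top w(k)$. Then
$$\delta s(k)=a(k)+bu(k)+\tilde d(k),\qquad |\tilde d(k)|\le d_m:=\frac{d_0}\tau\int_0^\tau|c^\top e^{A\theta}B|\,d\theta.\tag{3}$$

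A *controller* is any deterministic rule that computes $u(k)$ from $k$ and $y_0,\dots,y_{kN-1}$. It may be nonlinear, have unlimited memory and use any triggering mechanism.

**Definition 1** (Guaranteed band; cf. [1]). A controller *guarantees the band* $\Omega$ if, for every $\xi(0)$ and every admissible $(d,v)$, there is $\hat k$ such that $|s(k)|\le\Omega$ for all $k\ge\hat k$.

Theorem 3 of [1] concerns $\eta=0$ and disturbances that are constant on each $[k\tau,(k+1)\tau)$. It uses an estimate $\bar\xi$ with $|c^\top(\xi-\bar\xi)|\le l_m$ and $|c^\top A_\delta(\xi-\bar\xi)|\le f_m$. For a triggering parameter $\alpha$ and a switching gain $\epsilon>d_m+f_m+\alpha$, its band is
$$\Omega_1=\max\{\,l_m+\tau(\epsilon+d_m+f_m),\ \theta_\tau,\ l_m+\alpha/\|\bar A\|\,\}.\tag{4}$$
Here $\bar A$ is $A_\delta$ in regular-form coordinates, and $\theta_\tau$ is proportional to $\tau$ for fixed gains and error bounds.

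Our statements on fast sampling need a stable surface. Let $\chi(\lambda)=\det(\lambda I-A)$ and $\pi_s(\lambda)=c^\top\operatorname{adj}(\lambda I-A)B$.

**Assumption 3** (used only where stated). $c^\top B=1$, and all roots of $\pi_s$ have negative real part.

### 2.3 MRSE over a long window

Variation of constants gives
$$C\xi(t-j\Delta)=Ce^{-Aj\Delta}\xi(t)-\int_0^{j\Delta}Ce^{A(\theta-j\Delta)}B\,(u+d)(t-\theta)\,d\theta.\tag{5}$$
To estimate $q^\top\xi(k)$, choose $M\ge n$ and row vectors $g=(g_1,\dots,g_M)$ with $\sum_jg_jCe^{-Aj\Delta}=q^\top$. We call these *weights for* $q$. They exist by Assumption 2. Define
$$K(\theta)=\sum_{j:\,j\Delta\ge\theta}g_jCe^{A(\theta-j\Delta)}B,\qquad 0\le\theta\le M\Delta.$$
For $kN\ge M$, the estimate is
$$\sum_{j=1}^Mg_jy_{kN-j}+\int_0^{M\Delta}K(\theta)u(k\tau-\theta)\,d\theta.\tag{6}$$
By (5), the difference between $q^\top\xi(k)$ and (6) is
$$\int_0^{M\Delta}K(\theta)d(k\tau-\theta)\,d\theta-\sum_{j=1}^Mg_jv_{kN-j}.\tag{7}$$
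Its worst-case magnitude is $E_\eta(g)=d_0\|K\|_1+\eta\|g\|_1$, whatever the input. Minimizing $E_\eta$ for a given $M$ is a finite-dimensional convex problem.

## 3 The optimal band for MRSE based SMC

We first describe the motions that the controller cannot see. They determine both the best estimate and the best band.

### 3.1 Optimal MRSE and a lower bound on the band

**Definition 2** (Hidden trajectory). A solution on $(-\infty,\tau]$ of
$$\dot\xi=A\xi+Bd,\qquad|d|\le d_0,\tag{8}$$
is *hidden at level* $\eta$ if $\|C\xi(-j\Delta)\|_\infty\le\eta$ for all $j\ge1$. The set of the values $\xi(0)$ of these solutions is $\mathcal X(\eta)$.

By time invariance, a hidden trajectory has $\xi(-j\Delta)\in\mathcal X(\eta)$ for every $j\ge0$.

**Lemma 1.** *The set $\mathcal X(\eta)$ is compact. For every $q$, with the infimum taken over all $M\ge n$ and all weights for $q$,*
$$\inf E_\eta(g)=\max_{x\in\mathcal X(\eta)}q^\top x.\tag{9}$$

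*Proof.* Fix $M$, and let $W$ be the stack of the matrices $Ce^{-Aj\Delta}$, $1\le j\le M$. It has full column rank. Let $\mathcal Y$ be the set of vectors with blocks
$$Y_j=\int_0^{j\Delta}Ce^{A(\theta-j\Delta)}B\,d(-\theta)\,d\theta-v_j,\qquad |d|\le d_0,\quad\|v_j\|_\infty\le\eta.$$
This set is convex, and it is compact because the disturbances form a weak-* compact set. Moreover, $E_\eta(g)=\max_{Y\in\mathcal Y}gY$.

By (5), the compact set $\mathcal X_M=\{x:Wx\in\mathcal Y\}$ consists of the values $\xi(0)$ allowed by the first $M$ constraints of Definition 2. For a bilinear function on two convex sets, one of them compact, infimum and supremum can be exchanged [21]. Hence
$$\inf_{gW=q^\top}\max_{Y\in\mathcal Y}gY=\sup_{Y\in\mathcal Y}\inf_{gW=q^\top}gY=\max_{x\in\mathcal X_M}q^\top x.$$
The last step holds because the inner infimum is $q^\top x$ if $Y=Wx$, and is $-\infty$ if $Y$ is outside the range of $W$.

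If $x$ lies in every $\mathcal X_M$, the disturbances that realize it form a decreasing sequence of nonempty weak-* compact sets. These have a common element, so $\bigcap_M\mathcal X_M=\mathcal X(\eta)$. Letting $M\to\infty$ proves (9). ∎

Define $\Omega^*(\eta)$ as the largest value of $c^\top\xi(\tau)$ over the trajectories hidden at level $\eta$. The samples do not constrain $d$ on $[0,\tau]$, so
$$\Omega^*(\eta)=\tau d_m+\max_{x\in\mathcal X(\eta)}c^\top A_\tau x\ \ge\ \tau d_m.\tag{10}$$

**Theorem 1.** *No controller guarantees a band smaller than $\Omega^*(\eta)$. This remains true if the initial state is fixed and known to the controller.*

Appendix A contains the proof. Theorem 3 will show that the bound is exact.

### 3.2 The optimal band under fast sampling

The *zeros* of the plant are the common roots of the entries $\pi_1,\dots,\pi_p$ of $C\operatorname{adj}(\lambda I-A)B$. The plant is *minimum phase* if all zeros have negative real part. Its *relative degree* $r$ is the least integer with $CA^{r-1}B\ne0$.

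Let $\Omega_0$ be the supremum of $c^\top\xi(0)$ over the solutions of (8) on $(-\infty,0]$ with $C\xi\equiv0$. We also need the half-line Landau–Kolmogorov constant
$$\Lambda_r=\sup\{f^{(r-1)}(0):\ |f|\le1,\ |f^{(r)}|\le1\text{ on }(-\infty,0]\}.$$
It is finite and positive, and $\Lambda_2=2$; see [12].

**Theorem 2.** *Let Assumption 3 hold. The following statements hold uniformly in $N$.*

*(i) $\Omega^*(\eta)\ge\Omega_0$, and $\Omega^*(\eta)\to\Omega_0$ as $(\tau,\eta)\to0$. If the plant is minimum phase, then $\Omega_0=0$. Each zero $\lambda$ with $\operatorname{Re}\lambda\ge0$ gives*
$$\Omega_0\ge d_0|\pi_s(\lambda)/\chi(\lambda)|>0,$$
*and the first inequality is an equality if $\lambda$ is the only such zero and is simple.*

*(ii) If the plant is minimum phase, then $\Omega^*(\eta)\asymp\tau+\eta^{1/r}$ for all small $\tau$ and $\eta$.*

*(iii) If the plant is minimum phase and $r\ge2$, then, as $\eta\to0$ and $\tau^r/\eta\to0$,*
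$$\Omega^*(\eta)=(1+o(1))\,\Lambda_r\,d_0^{1-1/r}\big(\eta/\|CA^{r-1}B\|_\infty\big)^{1/r}.$$

Appendix B contains the proof.

## 4 Event-triggered SMC based on optimal MRSE

We now construct a law that guarantees any band above $\Omega^*(\eta)$, and then count its updates.

### 4.1 Design of the event-triggered SMC

Suppose that estimates $z(k)$ and $\bar a(k)$ are available for $k\ge k_0$, with
$$|c^\top A_\tau\xi(k)-z(k)|\le z_m,\qquad|a(k)-\bar a(k)|\le f_m.\tag{11}$$
Formula (6) supplies them. Set $u(k)=0$ for $k<k_0$, write $U=bu$, and remove the accumulated input from $z$:
$$F(k)=z(k)-\tau\sum_{i<k}U(i).\tag{12}$$
A constant input makes the accumulated input affine in $k$. The input can therefore be held for as long as $F$ stays near an affine function.

Choose $\alpha,\kappa>0$ and $\sigma\in(0,1)$. The controller stores a number $\hat a$ and an affine function $\ell$. At each $k\ge k_0$ two rules are applied before the input is computed. Both fire at $k_0$.

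- **(T1)** If $|\bar a(k)-\hat a|>\alpha$, replace $\hat a$ by $\bar a(k)$.
- **(T2)** If $|F(k)-\ell(k)|>\kappa$, find the largest integer $m\le\min\{k-k_0,2/\tau\}$ for which some affine function is within $\sigma\kappa$ of $F$ on $\{k-m,\dots,k\}$. Replace $\ell$ by such a function, selected by any fixed rule.

The fit in (T2) is a linear feasibility problem in two unknowns, and $m=0$ is always feasible. The control law is
$$u(k)=-\frac1b\Big(\hat a+\epsilon\operatorname{sat}\frac{\bar s(k)}{\tau\epsilon}\Big),\qquad\bar s(k)=\ell(k)-\tau\hat a+\tau\sum_{i<k}U(i).\tag{13}$$
It needs new data from the sensor side only when a rule fires.

**Theorem 3.** *Consider (1) with estimates satisfying (11), the rules (T1) and (T2), and the law (13). Suppose that $\epsilon_0:=\epsilon-d_m-f_m-\alpha>0$, and put $\Omega=z_m+\tau d_m+\kappa$. Then, for all $k\ge k_0$,*
$$|s(k+1)|\le\max\{\Omega,\ |s(k)|-\tau\epsilon_0\}.\tag{14}$$
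*Thus the band $\Omega$ is reached within $\lceil|s(k_0)|/(\tau\epsilon_0)\rceil$ steps and is never left. With estimates of the form (6), every band larger than $\Omega^*(\eta)$ can be guaranteed in this way. Consequently, $\Omega^*(\eta)$ is the infimum of the bands guaranteed by all controllers.*

*Proof.* By (3), (11) and (12),
$$s(k+1)=F(k)+\tau\sum_{i\le k}U(i)+e(k),\qquad|e(k)|\le z_m+\tau d_m,$$
where $e(k)$ does not depend on $U(k)$. The input
$$U^\circ(k)=-\ell(k)/\tau-\sum_{i<k}U(i)$$
would produce the value $s^\circ=F(k)-\ell(k)+e(k)$. Rule (T2) ensures $|s^\circ|\le\Omega$.

The law (13) makes $U(k)$ the projection of $U^\circ(k)$ onto $[-\hat a-\epsilon,-\hat a+\epsilon]$. Since $s(k+1)$ is an increasing affine function of $U(k)$, it is the projection of $s^\circ$ onto $[s_-,s_+]$, where
$$s_\pm=s(k)+\tau\big(a(k)-\hat a+\tilde d(k)\pm\epsilon\big).$$
Rule (T1) gives $|a(k)-\hat a|\le f_m+\alpha$. Hence $s_-\le s(k)-\tau\epsilon_0$ and $s_+\ge s(k)+\tau\epsilon_0$. The projection lies between $\min\{s^\circ,s_+\}$ and $\max\{s^\circ,s_-\}$, which proves (14).

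By Lemma 1 with $q=A_\tau^\top c$, the sum $z_m+\tau d_m$ can be made arbitrarily close to $\Omega^*(\eta)$, and $\kappa>0$ is arbitrary. Theorem 1 gives the last assertion. ∎

**Remark 1.** The proof uses only (11) and $|\tilde d|\le d_m$. Under the hypotheses of [1], take the estimate and the constants $d_m,f_m,l_m,\alpha,\epsilon$ of that paper. Then $z=c^\top A_\tau\bar\xi$ has $z_m=l_m+\tau f_m$, and the band is $l_m+\tau(d_m+f_m)+\kappa$. For $\kappa<\tau\epsilon$ this is strictly smaller than (4), and it contains neither $\alpha$ nor $\epsilon$.

The state is bounded as well. Let $\Pi=I-B_\delta c^\top/b$, which projects onto $\ker c^\top$.

**Proposition 1.** *In Theorem 3, suppose that $I+\tau\Pi A_\delta$ has spectral radius less than one on $\ker c^\top$. Then $\xi$ and $u$ are bounded. Under Assumption 3 this condition holds for all small $\tau$, and*
$$\limsup_k\|\xi(k)\|=O(\Omega),\qquad\limsup_k|U(k)|\le\epsilon+\alpha+f_m+O(\Omega).$$

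*Proof.* Put $x=\Pi\xi$, so that $\xi=x+B_\delta s/b$. Since $\Pi B_\delta=0$,
$$x(k+1)=(I+\tau\Pi A_\delta)x(k)+\tau\Pi\big(A_\delta B_\delta s(k)/b+w(k)\big).$$
This is a stable system with a bounded input. Also $|U(k)|\le\epsilon+\alpha+f_m+|a(k)|$. Boundedness follows.

Under Assumption 3, the restriction of $\Pi A_\delta$ to $\ker c^\top$ tends, as $\tau\to0$, to a matrix with characteristic polynomial $\pi_s$. In a quadratic Lyapunov norm for that matrix, $I+\tau\Pi A_\delta$ has norm at most $1-\lambda_0\tau$ for small $\tau$, with $\lambda_0>0$ fixed. The vector $w(k)$ differs from a multiple of $B_\delta$ by $O(\tau)$, so $\Pi w=O(\tau)$. Finally $\tau=O(\Omega)$, since $\Omega\ge\tau d_m$. Summing the geometric series gives the bounds. ∎

### 4.2 Update rate of the event-triggering rule

The *update rate* of a closed-loop trajectory is
$$\limsup_{k\to\infty}\frac{\#\{1\le i\le k:\ u(i)\ne u(i-1)\}}{k\tau}.$$
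Fix $L>0$ and $\mu\in(0,1]$. An admissible disturbance is *slowly varying* if $|d(t)-d(t')|\le L|t-t'|^\mu$ for all sufficiently large $t,t'$. We use this property only to count updates. The band must still be guaranteed for every admissible disturbance.

**Proposition 2.** *In Theorem 3, let $z$ be given by (6) with weights $g$ and kernel $K$, and let $\alpha>2f_m$. Suppose that $d$ is slowly varying and $|\delta a(k)|\le V$ for all large $k$, where $V>0$. If a positive multiple $H\le1$ of $\tau$ satisfies*
$$VH^2+\frac{d_m}{d_0}LH^{1+\mu}+\|K\|_1LH^\mu+\eta\|g\|_1\le\sigma\kappa,\tag{15}$$
*then the update rate is at most*
$$\frac{3V}{\alpha-2f_m}+\frac3H\Big\lceil\frac{6\sigma}{1-\sigma}\Big\rceil^2.\tag{16}$$

*Proof.* All instants below are sufficiently large, and $H=m\tau$.

*Firings of (T1).* Between two firings, $a$ changes by more than $\alpha-2f_m$. This takes time at least $(\alpha-2f_m)/V$.

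*Firings of (T2).* By (3), (7) and (12), $F=P-e_d-e_v$. Here $\delta P(k)=a(k+1)+\tilde d(k)$, the term $e_d$ is the integral in (7), and $|e_v|\le\eta\|g\|_1$. For $|k-k'|\le m$,
$$|\delta P(k)-\delta P(k')|\le VH+\frac{d_m}{d_0}LH^\mu,\qquad|e_d(k)-e_d(k')|\le\|K\|_1LH^\mu.$$
By (15), the affine function $P(k')-e_d(k')+(k-k')\tau\,\delta P(k')$ is within $\sigma\kappa$ of $F(k)$ for $|k-k'|\le m$. Every firing of (T2) therefore fits at least $2m$ steps into the past.

Let $k_1<k_2<\cdots$ be the firings in $[k',k'+m]$, and let $\ell_i$ be the function chosen at $k_i$. It is within $\sigma\kappa$ of $F$ on $[k'-m,k_i]$. Hence all points $(\ell_i(k'-m),\ell_i(k'))$ lie in one square of side $2\sigma\kappa$.

For $i<j$, the function $\ell_i$ misses $F(k_{i+1})$ by more than $\kappa$, while $\ell_j$ misses it by at most $\sigma\kappa$. So the two differ by more than $(1-\sigma)\kappa$ at $k_{i+1}$. An affine function bounded in magnitude by $\theta$ at $k'-m$ and $k'$ is bounded by $3\theta$ on $[k',k'+m]$. Thus no square of side $(1-\sigma)\kappa/3$ contains two of the points. There are at most $\lceil6\sigma/(1-\sigma)\rceil^2$ firings in $[k',k'+m]$.

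*Updates per firing.* While neither rule fires, $U$ is the projection of $U^\circ$ onto a fixed interval $\mathcal I$, and
$$U^\circ(k+1)=U^\circ(k)-U(k)+\omega$$
with the constant $\omega=-\delta\ell$. If $U^\circ(k)\in\mathcal I$, then $U$ equals the projection of $\omega$ from step $k+1$ on. If $U^\circ$ jumps across $\mathcal I$, then $\omega$ lies beyond $\mathcal I$ on the new side, and $U^\circ$ stays on that side. So $U$ takes at most three successive values: an endpoint, one intermediate value, and the projection of $\omega$. Each firing causes at most three updates, which gives (16). ∎

To compare with all controllers, consider those that guarantee the band $\Omega$. For each, take the supremum of the update rate over initial states, admissible noises and slowly varying disturbances. Let $R(\Omega)$ be the infimum of these suprema.

**Theorem 4.** *Let Assumption 3 hold, let the plant be minimum phase, and fix $\gamma\in(0,1)$. There is $\bar\Omega>0$ such that the following hold for every $N$ whenever $\max\{\tau,\eta,\Omega\}\le\bar\Omega$.*

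*(a) If $r\ge2$, $\eta\ge\gamma\tau^r$ and $(1+\gamma)\Omega^*(\eta)\le\Omega\le(1-\gamma)\Omega^*(2\eta)$, then*
$$R(\Omega)\asymp\Omega^{-1}.$$
*The lower bound already holds for disturbances that are eventually zero.*

*(b) If $\Omega\ge(1+\gamma)\Omega^*(2\eta)$, then*
$$R(\Omega)\asymp\Omega^{-1/(1+\mu)}.$$

*(c) If $\eta=0$ and $\Omega>\Omega^*(0)$, then*
$$R(\Omega)\asymp\min\big\{\tau^{-1},\ (\Omega-\Omega^*(0))^{-1/(1+\mu)}\big\}.$$

*The upper bounds are achieved by (13), run in case (a) at a multiple of $\tau$, with parameters that do not depend on $L$ or $\mu$.*

Appendix C contains the proof.

**Remark 2.** By Theorem 2(iii), $\Omega^*(2\eta)/\Omega^*(\eta)\to2^{1/r}$, so the range in (a) is nonempty for small $\gamma$, $\eta$ and $\tau^r/\eta$. By Theorem 1 and (10), a periodic controller needs a period $O(\Omega)$. Event-triggering thus gains at most a constant factor in case (a), and an unbounded factor in case (b) as $\Omega\to0$.

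## 5 Examples

The figures for our design are analytical bounds. No simulation is involved.

### 5.1 Example 1

The ball and beam system of [1] is $\dot\xi_1=\xi_2$, $\dot\xi_2=7\xi_3$, $\dot\xi_3=\xi_4$, $\dot\xi_4=u+d$, with output $\xi_1$. Take $d_0=0.05$, $\eta=0$, $\Delta=2.5\times10^{-5}$ and $c^\top=[0.0114\ \ 0.0943\ \ 1.4999\ \ 1]$. (In [1], $c$ acts in coordinates that differ from these by $O(\tau)$.) For $\tau=10^{-4}$, that paper reports the band $0.0286$ and $90475$ updates in $60$ s.

A hidden trajectory has $\xi_1=0$ at $-\Delta,\dots,-4\Delta$. Taking the third difference shows that $\xi_4$ has zero mean with respect to the quadratic B-spline centred at $-2.5\Delta$. Hence $|\xi_4|\le d_0(\tau+2.5\Delta)$ on $[-4\Delta,\tau]$. By Rolle's theorem, each of the other states vanishes somewhere in this interval. Integrating from those points gives, for $\tau\le10^{-3}$,
$$d_0\tau\le\Omega^*(0)\le1.002\,d_0(\tau+2.5\Delta).$$
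For $\tau=10^{-4}$, Theorem 3 therefore guarantees the band $10^{-5}$ against every admissible disturbance. For $\tau=10^{-3}$ and the same sensor, it guarantees $6\times10^{-5}$ with at most $60000$ updates in $60$ s.

### 5.2 Example 2

Let $\phi^{(3)}=u+d$, with output $\ddot\phi-\phi$ and $s=\ddot\phi+2\dot\phi+\phi$. The zeros are $\pm1$, and Theorem 2(i) gives $\Omega_0=4d_0$.

For $N=3$ and a piecewise constant disturbance, the estimation error of [1] is $L_u^\delta d(k-1)$. As $\tau\to0$,
$$L_u^\delta\to-\begin{bmatrix}C\\CA\\CA^2\end{bmatrix}^{-1}\begin{bmatrix}0\\CB\\CAB\end{bmatrix}=\begin{bmatrix}0\\1\\0\end{bmatrix}.$$
Thus (4) tends to $2d_0+\alpha$. For $\alpha<2d_0$ and small $\tau$, no controller guarantees that band against all bounded disturbances. The restriction on the disturbance in [1] therefore cannot be dropped while (4) is kept.

### 5.3 Example 3

Consider a double integrator with measured position, $\mu=1$, and $\tau^2\ll\eta\ll1$. To leading order, no band below $2\sqrt{d_0\eta}$ can be guaranteed. For $\Omega=\vartheta\sqrt{d_0\eta}$ with $\vartheta$ fixed, the least update rate has order $\eta^{-1/2}$ if $2<\vartheta<2\sqrt2$, and order $\eta^{-1/4}$ if $\vartheta>2\sqrt2$.

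## 6 Conclusion

Under Assumptions 1 and 2, the hidden trajectories determine the infimum of the guaranteed sliding bands, and an event-triggered law with finite-window MRSE approaches it. For minimum phase plants with a stable surface and small parameters, the same law has the optimal order of update rate in the three regimes of Theorem 4. The estimation window may have to grow as the band approaches its infimum. We have not determined the constants in Theorem 4, the rate very near the two thresholds under noise, the counterpart of case (a) for $r=1$, or the optimal rate for plants that are not minimum phase.

## Appendix A. Proof of Theorem 1

A *probe at level $\eta$ of length $m\tau$* is a solution of (8) on $[0,m\tau]$ with $\xi(0)=0$ and $\|C\xi(j\Delta)\|_\infty\le\eta$ for $0\le j\Delta<(m-1)\tau$. Its *height* is $c^\top\xi(m\tau)$. After a shift and an extension by zero, a probe is a hidden trajectory, so its height is at most $\Omega^*(\eta)$.

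**Lemma 2.** *For each $\gamma\in(0,1)$ there is a probe at level $\eta$ of height $(1-\gamma)\Omega^*(\eta)$.*

*Proof.* Let $\xi$ be a maximizing hidden trajectory, with disturbance $d$. Let $J$ be a multiple of $N$, and put $\lambda_j=(1-\gamma)(1-j/J)$.

Start from zero at time $-J\Delta$. On $[-j\Delta,-(j-1)\Delta)$, for $j=J,\dots,1$, apply $\lambda_jd$ plus a correction that steers the zero state to $(\lambda_{j-1}-\lambda_j)\xi(-(j-1)\Delta)$ in time $\Delta$. By controllability and boundedness of $\mathcal X(\eta)$, the corrections can be chosen with amplitudes that tend to zero uniformly as $J\to\infty$. For large $J$ they are at most $\gamma d_0$, so the total disturbance is at most $d_0$.

The state at $-j\Delta$ is then $\lambda_j\xi(-j\Delta)$, which satisfies the output constraint. Apply $(1-\gamma)d$ on $[0,\tau]$ and shift time by $J\Delta$. ∎

Fix a controller and an initial state. A *history up to $k$* consists of admissible values of $d$ on $[0,k\tau)$ and of $v_j$ for $j<kN$. It is *safe* if every admissible continuation gives $|s(i)|\le\Omega$ for all $i>k$. Every prolongation of a safe history is safe.

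**Lemma 3.** *If the band $\Omega$ is guaranteed from this initial state, then a safe history exists.*

*Proof.* Otherwise every history can be prolonged to a later $k'$ with $|s(k')|>\Omega$. Repeating this gives one admissible pair $(d,v)$ that violates the band infinitely often. ∎

*Proof of Theorem 1.* Take a safe history up to $k$, and a probe $\tilde\xi$ at level $\eta$ with disturbance $\tilde d$ and length $m\tau$, shifted to start at $k\tau$. Continue with the disturbance $\pm\tilde d$. Use the noise $\mp C\tilde\xi$ at the samples before $(k+m-1)\tau$, and zero noise afterwards.

By induction, both continuations produce the same measurements before $(k+m-1)\tau$ and the same inputs $u(k),\dots,u(k+m-1)$. Their values of $s(k+m)$ therefore differ by twice the height. Both lie in $[-\Omega,\Omega]$, so the height is at most $\Omega$. Lemma 2 gives $\Omega\ge\Omega^*(\eta)$. ∎

## Appendix B. Proof of Theorem 2

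**Lemma 4.** *For small $\tau$ and $\eta\le2$, every hidden trajectory satisfies $\xi(t)=O(1)$ uniformly on $(-\infty,\tau]$.*

*Proof.* Let $x\in\mathcal X(\eta)$. By (5), $Ce^{-Aj\Delta}x=O(1)$ for $0<j\Delta\le1$. Hence $Ce^{-At}x=O(1+\Delta\|x\|)$ for all $t\in[0,1]$. By observability, $\max_{0\le t\le1}\|Ce^{-At}x\|$ is a norm of $x$. Thus $\|x\|=O(1+\Delta\|x\|)$, and $x=O(1)$ for small $\Delta$. This bounds every $\xi(-j\Delta)$, $j\ge0$, and all other times are within $\tau$ of one of these. ∎

*Proof of (i).* A solution with $C\xi\equiv0$, shifted to end at $\tau$, is hidden. So it is bounded, and $\Omega^*(\eta)\ge\Omega_0$.

Now take any sequence of parameters with $(\tau,\eta)\to0$, and maximizing hidden trajectories. By Lemma 4 they are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly on $(-\infty,0]$, and their disturbances converge weak-*. The limit solves (8). It has $C\xi\equiv0$, because the sampling instants become dense. Hence $\limsup\Omega^*(\eta)\le\Omega_0$.

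In controllable canonical coordinates, $\xi=(\phi,\dot\phi,\dots,\phi^{(n-1)})$. With $D$ denoting differentiation and $C_i$ the $i$th row of $C$,
$$d=\chi(D)\phi,\qquad s=\pi_s(D)\phi,\qquad C_i\xi=\pi_i(D)\phi.$$
Thus $C\xi\equiv0$ means that $\phi$ is a combination of the modes $t^le^{\lambda t}$ belonging to the zeros. Boundedness on $(-\infty,0]$ excludes the modes with $\operatorname{Re}\lambda<0$. This gives $\Omega_0=0$ for minimum phase plants.

At a zero with $\operatorname{Re}\lambda\ge0$, observability gives $\chi(\lambda)\ne0$ and Assumption 3 gives $\pi_s(\lambda)\ne0$. The function $\phi=\operatorname{Re}(d_0e^{\lambda t+\mathrm i\theta}/\chi(\lambda))$, with a suitable phase $\theta$, proves the stated inequality. If this zero is the only such zero and is simple, it is real, and every bounded $\phi$ is a multiple of $e^{\lambda t}$. Equality follows. ∎

*Upper bounds in (ii) and (iii).* Reorder the outputs, and rescale them and $\eta$ by a common constant, so that $C_1A^{r-1}B=1=\|CA^{r-1}B\|_\infty$. Put $h=\tau+\eta^{1/r}$, $\psi=C_1\xi$ and $\zeta=(\phi,\dots,\phi^{(n-r-1)})$; the last is absent if $r=n$.

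The polynomial $\pi_1$ is monic of degree $n-r$, and no $\pi_i$ has larger degree. So $(\zeta,\psi,\dots,\psi^{(r-1)})$ are state coordinates, in which
$$\dot\zeta=Z\zeta+B_Z\psi,\qquad\psi^{(r)}=C_1A^r\xi+d,\qquad C\xi=C_Z\zeta+CA^{r-1}B\,\psi.\tag{B.1}$$
Since $c^\top B=1$, the difference $s-\psi^{(r-1)}$ is a linear function of $\zeta$ and the $\psi^{(i)}$ with $i\le r-2$. An unobservable eigenvalue of $(Z,C_Z)$ is a common root of the $\pi_i$. This pair is therefore detectable for a minimum phase plant.

We use the following fact for functions on $(-\infty,\tau]$:
$$f^{(r)}=O(1),\quad f(-j\Delta)=O(h^r)\ \ (j\ge1)\quad\Longrightarrow\quad f^{(i)}=O(h^{r-i})\ \ (0\le i<r).\tag{B.2}$$
To prove it at a time $t$, choose $r$ negative sampling instants that are at least $h$ apart and within $O(h)$ of $t$. This is possible because $\Delta\le\tau\le h$. The Taylor polynomial of degree $r-1$ at $t$ is $O(h^r)$ at these instants, and Lagrange interpolation bounds its coefficients.

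By Lemma 4, (B.2) applies to each output of a hidden trajectory. Thus $C\xi=O(h^r)$ and $\psi^{(i)}=O(h^{r-i})$. Output injection in (B.1) exhibits $\zeta$ as a bounded solution, on $(-\infty,\tau]$, of a stable system driven by $C\xi$. Hence $\zeta=O(h^r)$, and
$$\xi=O(h),\qquad|\psi^{(r)}|\le d_0+O(h),\qquad s=\psi^{(r-1)}+O(h^2)\ \text{ if }r\ge2.\tag{B.3}$$
In particular, $\Omega^*(\eta)=O(h)$.

In the limit of (iii), $|\psi|\le\eta+O(\tau h^{r-1})=(1+o(1))\eta$ on $(-\infty,\tau]$. Rescaling the definition of $\Lambda_r$ and using (B.3) gives $\Omega^*(\eta)\le(1+o(1))\Lambda_rd_0^{1-1/r}\eta^{1/r}$. ∎

The lower bounds, and also Theorem 4(a), need short probes.

**Lemma 5.** *Fix $\gamma\in(0,1)$ and suppose that $\tau^r=O(\eta)$. Let $\psi$ be a function on $(-\infty,\tau]$ with Lipschitz $(r-1)$th derivative, $|\psi^{(r)}|\le d_0+O(h)$, and $|\psi(-j\Delta)|\le\eta$ for $j\ge1$. For small $h$ there is a probe at level $\eta$ of length $O(h)$ and height $(1-\gamma/2)\psi^{(r-1)}(\tau)+O(h^2)$.*

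*Proof.* Fix a smooth function $\rho$ with values in $[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $J\ge1$, put
$$T=\lceil Jh/\tau\rceil\tau,\qquad\tilde\psi(t)=(1-\gamma/2)\rho(t/T)\psi(t).$$
By (B.2) and the Leibniz rule,
$$\tilde\psi^{(i)}=O(h^{r-i})\quad(i<r),\qquad|\tilde\psi^{(r)}|\le(1-\gamma/2)d_0+O(h)+O(1/J).$$
Fix $J$ so that the last term is below $\gamma d_0/4$. Then $T=O(h)$.

Solve the first equation of (B.1) with input $\tilde\psi$ and $\tilde\zeta(-T)=0$. This defines a state $\tilde\xi$ on $[-T,\tau]$ that starts at zero, with $\tilde\zeta=O(h^{r+1})$ and $\tilde\xi=O(h)$. Its disturbance $\tilde\psi^{(r)}-C_1A^r\tilde\xi$ has magnitude at most $d_0$ for small $h$.

At the negative sampling instants, $\|C\tilde\xi\|_\infty\le(1-\gamma/2)\eta+O(h^{r+1})$. This is at most $\eta$ for small $h$, because $h^r=O(\eta)$. Finally, $c^\top\tilde\xi(\tau)=\tilde\psi^{(r-1)}(\tau)+O(h^2)$. Shift time by $T$. ∎

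*Lower bounds in (ii) and (iii).* If $\eta\le\tau^r$, then $\Omega^*(\eta)\ge\tau d_m\asymp h$. Otherwise apply Lemma 5 to $\psi(t)=\eta f\big((t-\tau)(d_0/\eta)^{1/r}\big)$, with $f$ as in the definition of $\Lambda_r$. This gives
$$\Omega^*(\eta)\ge(1-\gamma/2)\Lambda_rd_0^{1-1/r}\eta^{1/r}-O(h^2).$$
Here $h\le2\eta^{1/r}$ and $\gamma$ is arbitrary, so both statements follow. ∎

## Appendix C. Proof of Theorem 4

**Common design choices.** By Lemmas 1 and 4, we can choose $\bar a$ with $f_m=O(1)$. Take $\alpha=2f_m+1$ and $\epsilon=d_m+f_m+\alpha+1$. By Proposition 1, $\xi$ and $u$ are eventually $O(1)$. The same then holds for $\dot s$ and $\delta a$, so $V=O(1)$ in Proposition 2.

**Upper bound in (a).** Run (13) with a small period $\tau'=m\tau$ and the same $\Delta$. Take $\kappa=\tau'$ and weights within $\tau'$ of the infimum (9). The set $\mathcal X(\eta)$ is unchanged and is $O(1)$, so the band at the multiples of $\tau'$ is at most $\Omega^*(\eta)+O(\tau')$. Since $\dot s=O(1)$, there is a constant $\Gamma\ge1$ with $|s(t)|\le\Omega^*(\eta)+\Gamma\tau'$ for all large $t$.

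Put $\beta=\Omega-\Omega^*(\eta)\ge\gamma\Omega/2$ and $m=\lfloor\beta/(\Gamma\tau)\rfloor$. If $m\ge1$, the band $\Omega$ is guaranteed with rate at most $1/(m\tau)\le2\Gamma/\beta$. If $m=0$, apply Theorem 3 with period $\tau$. The rate is then at most $1/\tau<\Gamma/\beta$.

**Upper bounds in (b) and (c).** Put $\beta=(\Omega-\Omega^*(2\eta))/3$. By Lemma 1 at level $2\eta$, choose weights for $z$ such that
$$\tau d_m+d_0\|K\|_1+2\nu\le\Omega^*(2\eta)+\beta,\qquad\nu:=\eta\|g\|_1.$$
Set $\kappa=\nu+2\beta$ and $\sigma\kappa=\nu+\beta$. The actual noise bound is $\eta$, so $z_m=d_0\|K\|_1+\nu$. The band of Theorem 3 is therefore at most $\Omega^*(2\eta)+3\beta=\Omega$.

In (b), $\nu\le\Omega=O(\beta)$. In (c), $\nu=0$, and $\Omega=O(\tau+\beta)$ by Theorem 2(ii). In both cases,
$$\frac{\sigma}{1-\sigma}=\frac{\nu+\beta}{\beta}=O(1),\qquad\|K\|_1\le\frac{\Omega}{d_0}=O(\tau+\beta).$$

Let $H_0=c_0\beta^{1/(1+\mu)}$ with a constant $c_0\in(0,1)$. If $H_0<\tau$, the rate is at most $1/\tau<1/H_0$. Otherwise choose a multiple $H$ of $\tau$ in $[H_0/2,H_0]$. The first three terms of (15) sum to
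$$O(H_0^{1+\mu}+\beta H_0^\mu)=O(c_0^\mu\beta),$$
with a constant independent of $c_0$. This is at most $\beta$ for small $c_0$, so (15) holds and (16) is $O(1/H_0)$. The rate never exceeds $1/\tau$, so both upper bounds follow.

For the lower bounds, fix any controller that guarantees $\Omega$, an initial state, and a safe history from Lemma 3.

**Lower bound in (a).** Apply Lemma 5 at level $2\eta$ to the first output of a maximizing hidden trajectory at that level. By (B.3) and Theorem 2(ii), we obtain a probe $\tilde\xi$ with disturbance $\tilde d$, length $m\tau=O(h)=O(\Omega)$, and height
$$(1-\gamma/2)\Omega^*(2\eta)+O(h^2)>(1-\gamma)\Omega^*(2\eta)\ge\Omega.$$

After a safe history up to $k$, shift the probe to start at $k\tau$ and consider the continuations
$$S_\pm:\ d=0,\ \ v=\pm\tfrac12C\tilde\xi;\qquad\qquad S'_\pm:\ d=\pm\tilde d,\ \ v=\mp\tfrac12C\tilde\xi.$$
The noise is set to zero from $(k+m-1)\tau$ on. All four continuations are admissible.

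For each sign, $S_\pm$ and $S'_\pm$ give the same measurements before $(k+m-1)\tau$, and hence the same inputs up to step $k+m-1$. Suppose that neither $S_+$ nor $S_-$ has an update at $k,\dots,k+m-1$. Then $S'_+$ and $S'_-$ have the same input. Their values of $s(k+m)$ differ by more than $2\Omega$, which contradicts safety.

So one of $S_\pm$ has an update. Prolong the history by it and repeat. The disturbance is eventually zero, and the rate is at least $1/(m\tau)$, where $m\tau=O(\Omega)$.

**Lower bound in (b).** Let $H=m\tau$ be so small that $d_1:=LH^\mu/2\le d_0$ and $c^\top e^{A\theta}B\ge1/2$ on $[0,H]$. Let $p_H$ be the symmetric triangular pulse of duration $H$ and peak $d_1$. Any concatenation of pulses $\pm p_H$ is slowly varying, because
$$|d(t)-d(t')|\le2d_1\min\{1,|t-t'|/H\}\le L|t-t'|^\mu.$$

Continue a safe history up to $k$ by $\pm p_H$, with zero noise. If neither sign causes an update at $k,\dots,k+m-1$, the two values of $s(k+m)$ differ by at least $d_1H/2$. One of them then satisfies
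$$|s(k+m)|\ge d_1H/4=LH^{1+\mu}/8.\tag{C.1}$$
Take the least multiple $H$ of $\tau$ with $LH^{1+\mu}/8>\Omega$. Since $\tau=O(\Omega)$ by (10), we have $H=O(\Omega^{1/(1+\mu)})$, which is small. Now (C.1) contradicts safety, so one sign causes an update. Repeating gives a rate of at least $1/H$.

**Lower bound in (c).** Put $\beta=\Omega-\Omega^*(0)$. By Lemma 2 there is a probe at level $0$ of height at least $\Omega^*(0)-\beta$. Let its length be $m_0\tau$.

Consider any continuation of the safe history with $|d|\le d_1\le d_0$, and an instant $k$ at least $m_0$ steps after the end of that history. Add $\pm(1-d_1/d_0)$ times the disturbance of the probe, timed to end at $k\tau$. The result is admissible, and the inputs up to step $k-1$ do not change. Safety for both signs gives
$$|s(k)|\le\Omega-(1-d_1/d_0)(\Omega^*(0)-\beta)\le2\beta+d_1\Omega^*(0)/d_0.\tag{C.2}$$

Take the least multiple $H$ of $\tau$ with $H\ge8\Omega^*(0)/d_0$ and $LH^{1+\mu}>32\beta$, and put $d_1=LH^\mu/2$. By Theorem 2(ii), $H=O(\max\{\tau,\beta^{1/(1+\mu)}\})$, which is small. The two conditions on $H$ make $d_1H/4$ exceed the right side of (C.2).

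Apply $d=0$ for $m_0$ steps, and then use the pulses as in (b). Since (C.1) would contradict (C.2), the sign of each pulse can be chosen to cause an update. The rate is at least $1/H$, as required. ∎

## References

[1] K. Kumari, B. Bandyopadhyay, K.-S. Kim, H. Shim. Output feedback based event-triggered sliding mode control for delta operator systems. *Automatica* 103 (2019), 1–10. arXiv:1902.02524.

[2] R. H. Middleton, G. C. Goodwin. Improved finite word length characteristics in digital control using delta operators. *IEEE Trans. Automat. Control* 31 (1986).

[3] W. Gao, Y. Wang, A. Homaifa. Discrete-time variable structure control systems. *IEEE Trans. Ind. Electron.* 42 (1995).

[4] W.-C. Su, S. V. Drakunov, Ü. Özgüner. An $O(T^2)$ boundary layer in sliding mode for sampled-data systems. *IEEE Trans. Automat. Control* 45 (2000).

[5] T. Nguyen, W.-C. Su, Z. Gajic, C. Edwards. Higher accuracy output feedback sliding mode control of sampled-data systems. *IEEE Trans. Automat. Control* 61 (2016).

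[6] B. Bandyopadhyay, S. Janardhanan. *Discrete-time Sliding Mode Control: A Multirate Output Feedback Approach.* LNCIS 323, Springer, 2006.

[7] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[8] J. S. Shamma, K.-Y. Tu. Set-valued observers and optimal disturbance rejection. *IEEE Trans. Automat. Control* 44 (1999).

[9] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra Appl.* 50 (1983).

[10] J. Baranowski. Beyond observability: sharp sample bounds for minimax state reconstruction. arXiv:2610.26326.

[11] R. Seeber, H. Haimovich. Optimal robust exact differentiation via linear adaptive techniques. *Automatica* 148 (2023).

[12] R. Seeber, H. Haimovich. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564.

[13] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control* 52 (2007).

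[14] A. K. Behera, B. Bandyopadhyay, J. Reger. Discrete event-triggered sliding mode control with fast output sampling feedback. *14th Int. Workshop on Variable Structure Systems*, 2016, 148–153.

[15] M. Cucuzzella, G. P. Incremona, A. Ferrara. Event-triggered variable structure control. *Int. J. Control* 93 (2020), 252–260.

[16] B. Jiang, Y. Liu, Y. Liu, J. Lu, W. Gui. Event-triggered robust control of linear systems: sliding mode cone method. arXiv:2509.13102.

[17] K. J. A. Scheres, R. Postoyan, W. P. M. H. Heemels. Robustifying event-triggered control to measurement noise. arXiv:2209.00849.

[18] D. J. Antunes, J. P. Hespanha. Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033.

[19] V. I. Utkin. Sliding mode control in discrete-time and difference systems. In *Variable Structure and Lyapunov Control*, Springer, 1994.

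[20] K. Yi, Q. Zhang. Multi-dimensional online tracking. *ACM–SIAM Symposium on Discrete Algorithms*, 2009.

[21] M. Sion. On general minimax theorems. *Pacific J. Math.* 8 (1958), 171–176.
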